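# Existence and Multiplicity of Integer Cournot Equilibria in Large Markets with Random Asymmetric Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Cournot equilibria in integers when demand is linear, costs are quadratic, outputs are large, and cross-price effects are not symmetric. We prove a sharp threshold for markets with many producers in which these effects consist of a vanishing common part and sufficiently weak Gaussian noise. If the effect of $i$ on $j$ has any fixed positive correlation with that of $j$ on $i$, then with high probability there are exponentially many integer equilibria for all but a vanishing share of cost vectors. If the correlation is negative, there are none in the same sense. The real equilibrium is unique in both cases.

## 1 Introduction

Let each of $n$ producers sell her own variety of a good. At outputs $q=(q_i)$, producer $i$ receives the price $a_i-\sum_j b_{ij}q_j$ and pays $c_iq_i+d_iq_i^2$. Put $e_i:=a_i-c_i$, $h_{ii}:=2(b_{ii}+d_i)$, and $h_{ij}:=b_{ij}$ for $j\ne i$. Her profit is then

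$$\pi_i(q)=\Big(e_i-\sum_{j\ne i}h_{ij}q_j\Big)q_i-\tfrac12h_{ii}q_i^2 .$$

We assume that $H=(h_{ij})$ is positive definite, meaning that $y^THy>0$ for $y\ne0$. It need not be symmetric.

**Definition 1** *A profile $q\in\mathbb Z^n_+$ ($q\in\mathbb R^n_+$) is an integer (real) Cournot equilibrium if no producer gains by switching to another nonnegative integer (real) output.*

The real equilibrium is unique, and it equals $x:=H^{-1}e$ when this vector is nonnegative. We consider the case where every $x_i$ is large, so that the real model ought to be a safe approximation. The number of integer equilibria then depends on the cost vector $(c_i)$ only through the fractional parts of $x$. We measure the *share* of cost vectors with a given property by taking these fractional parts to be uniformly distributed.

For a homogeneous good, Todd [16] shows that an integer equilibrium always exists and can be computed quickly, that there can be exponentially many, and that total production takes at most two adjacent values. Beyond that case, the standard existence proofs need exact structure. Either the cross effects are symmetric up to scaling, which gives a potential [4, 9, 10], or their signs allow a monotonicity argument [14, 17]. For binary actions, [18] gives further sufficient conditions and [11] shows how existence can fail under strategic substitutes. An arbitrarily small perturbation of Todd's market can destroy both kinds of structure. We ask whether integer equilibria are typical once it is gone.

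To answer this we study the random market

$$H=I+b\mathbf 1\mathbf 1^T+W,\qquad \mathbb E\,w_{ij}w_{kl}=\frac{\sigma^2}{n}\big(\delta_{ik}\delta_{jl}+\tau\,\delta_{il}\delta_{jk}\big). \tag{1}$$

Here $\mathbf 1$ is the vector of ones, $b\ge0$ may depend on $n$, and $W$ is a centered Gaussian matrix. The parameter $\tau\in[-1,1]$ is the correlation of $w_{ij}$ with $w_{ji}$. The case $\sigma=0$ contains Todd's market with $b+2d_i=1$ for all $i$, and $\tau=1$ is the symmetric case. If $b\ge n^{-1/3}$, then with high probability all goods are substitutes.

Our main result holds for every fixed $\sigma>0$ below an absolute constant, with probability tending to one as $n\to\infty$. If $\tau>0$, all but a vanishing share of cost vectors have at least $e^{\tau\sigma^2n/6}$ integer equilibria. If $\tau<0$ and $b\le|\tau|\sigma^2/4$, all but an exponentially small share have none. So when $b\to0$, the threshold for existence lies exactly at $\tau=0$. Symmetry can be replaced by any positive correlation, and on neither side of the threshold does the integer model have a unique equilibrium, however fine the unit.

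The closest earlier results concern other random games. Rinott and Scarsini [13] find a similar dependence on the sign of a correlation when payoffs are independent across strategy profiles. Here all payoffs are determined by $O(n^2)$ numbers, so that independence is absent. For binary spins with interactions like $W$, the expected number of stable states was computed by Gutfreund, Reger, and Young [7]; see [6] for a game-theoretic reading. A large expectation does not imply existence, and proving existence is our main task. We use a weighted second moment, following the idea of Achlioptas and Peres [1], and then a concentration argument adapted from Friedgut [5] and Austin [2]. I know of no earlier existence theorem for (1) with $\tau<1$.

Section 2 proves the threshold. Section 3 gives examples, determines when the integer equilibrium is almost always unique (assuming $|h_{ij}|<h_{ii}$ for $j\ne i$), and shows that total production in (1) can take many values.

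## 2 Existence and Nonexistence

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $N(x)$ be the number of $q\in\mathbb Z^n$ with

$$|(H(x-q))_i|\le h_{ii}/2\quad\text{for all } i. \tag{2}$$

**Proposition 1** *If every $x_i$ exceeds a bound depending only on $H$, the integer Cournot equilibria are exactly the solutions of (2).*

Proof: Let $u:=H(x-q)$. Changing $q_i$ by $\pm1$ changes $\pi_i$ by $\pm u_i-h_{ii}/2$. By concavity, $q\in\mathbb Z_+^n$ is an equilibrium iff (2) holds, with the lower bound on $u_i$ dropped when $q_i=0$. For $x\ge 0$, either version gives $(x-q)^TH(x-q)\le\frac12\sum_ih_{ii}|x_i-q_i|$. This bounds $|x-q|$ in terms of $H$. So for large $x$ all $q_i$ are positive, and the two versions agree. $\square$

The function $N$ is $\mathbb Z^n$-periodic. We write $\langle\cdot\rangle$ for the average over $x\in[0,1]^n$, and shares refer to this measure. It is also the limiting distribution of the fractional parts when costs have a density and the unit of output shrinks to zero.

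For nonsingular $K$ and measurable $\Psi\ge0$, a change of variables gives the classical identity

$$\Big\langle\sum_{q\in\mathbb Z^n}\Psi(K(x-q))\Big\rangle=\frac1{|\det K|}\int\Psi . \tag{3}$$

In particular,

$$\langle N\rangle=\frac{\prod_ih_{ii}}{\det H}. \tag{4}$$

**Theorem 1** *There is an absolute constant $\sigma_0>0$ with the following property. Fix $0<\sigma\le\sigma_0$, $\tau\in[-1,1]$, and $\epsilon>0$. With probability tending to one as $n\to\infty$, the matrix (1) is positive definite for all $b\ge0$, and:*

*a) if $\tau<0$, then for all $0\le b\le|\tau|\sigma^2/4$ the share of $x$ with $N(x)\ge1$ is at most $e^{-|\tau|\sigma^2n/5}$;*

*b) if $\tau>0$, then for all $b\ge0$ the share of $x$ with $N(x)\ge e^{\tau\sigma^2n/6}$ is at least $1-\epsilon$.*

The proof takes the rest of the section. We decrease $\sigma_0$ whenever an inequality with absolute constants requires it. Positive constants $c,C$ may depend on the fixed parameters but not on $n$, and $O_P(1)$ denotes a quantity bounded in probability. Put

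$$K:=I+W,\quad \gamma:=\tau\sigma^2,\quad s=s(\gamma):=\frac{1+\sqrt{1-4\gamma}}2,\quad \delta:=1-s,\quad L:=\log s+\frac{\delta}{2s}.$$

Then $\delta s=\gamma$ and $L=-\gamma/2+O(\gamma^2)$.

We may write $W=\sigma n^{-1/2}(\alpha X+\alpha' X^T)$, where $X$ has independent standard normal entries, $\alpha^2+\alpha'^2=1$, and $2\alpha\alpha'=\tau$. We use two standard facts [19]: $\mathbb E\|X\|\le2\sqrt n$, and a 1-Lipschitz function of $X$ has sub-Gaussian deviations from its mean, uniformly in $n$.

Call $W$ *regular* if $\|W\|\le1/4$ and all entries of $W$, $WW^T-\sigma^2I$, and $W\mathbf 1/\sqrt n$ are at most $n^{-1/3}$ in absolute value. By the facts above, Bernstein's inequality, and a union bound, $W$ is regular with probability tending to one. In that case $K$ and $H$ are positive definite, and $\|K^{-1}-I\|\le1/3$.

**Lemma 1** $\log|\det K|=nL+O_P(1)$.

Proof: Let $D_m$ be the expected determinant of the leading $m\times m$ block of $K$. Only permutations with cycles of length at most two contribute, so

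$$D_m=D_{m-1}-\frac{(m-1)\gamma}{n}D_{m-2},\qquad D_0=D_1=1.$$

For small $|p|$, the map $r\mapsto1-p/r$ is a $\frac12$-contraction of $[\frac12,\frac32]$ with fixed point $s(p)$. Hence $D_m/D_{m-1}=s(m\gamma/n)+O(1/n)$, and

$$\log D_n=n\int_0^1\log s(p\gamma)\,dp+O(1)=nL+O(1).$$

For small $\sigma$ we have $\mathbb P(\|W\|>1/4)\le e^{-3n}$ and $\mathbb E(\det K)^2\le\mathbb Ee^{2n\|W\|}\le e^n$. By the Cauchy–Schwarz inequality, the event $\|W\|>1/4$ contributes at most $e^{-n}$ to $D_n$, which is negligible.

On the convex set $\|W\|\le1/4$, $\log\det K$ is a $2\sigma$-Lipschitz function of $X$. Extend it to a function $\Theta$ of all $X$ with the same constant. By concentration, $\Theta=\mathbb E\Theta+O_P(1)$, and $\mathbb E[e^\Theta;\|W\|\le1/4]$ is within a constant factor of $e^{\mathbb E\Theta}$. Thus $\mathbb E\Theta=nL+O(1)$. $\square$

Proof of Theorem 1(a): For regular $W$ we have $\det H=(1+b\mathbf 1^TK^{-1}\mathbf 1)\det K\ge\det K$. Also $\prod_ih_{ii}\le e^{nb+\operatorname{tr}W}$, and $\operatorname{tr}W=O_P(1)$. So (4) gives, uniformly in $b$,

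$$\langle N\rangle\le e^{n(b-L)+O_P(1)}. \tag{5}$$

If $\tau<0$, then $L\ge0.49|\gamma|$, and Markov's inequality finishes the proof. $\square$

From now on $\tau>0$, so that $\delta>0$ and $L<0$. We will count equilibria with weights. The motivation is that a unit change in $q_i$ moves producer $i$'s marginal profit by only about $s<1$ once the others have readjusted. Her window in (2) therefore sometimes has room for two outputs, and each should then receive half the weight.

Fix $\omega\in[0.99\delta,\delta)$, to be chosen close to $\delta$. Define the probability density

$$\psi(u):=\begin{cases}1/s,&|u|\le(s-\omega)/2,\\ 1/(2s),&(s-\omega)/2<|u|\le(s+\omega)/2,\\0,&\text{otherwise.}\end{cases}$$

It is the law of a uniform variable on $[-s/2,s/2]$ plus an independent $\pm\omega/2$. Its support is $|u|\le\frac12-\eta$, where $\eta:=(\delta-\omega)/2>0$. Let $f:=\psi*\psi$, so that $f\le2$, and put

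$$\mathcal Z:=\{z\in\mathbb Z^n:\mathbf 1^Tz=0,\ |z|^2\le2n\},\qquad S:=\sum_{z\in\mathcal Z}\prod_if((Kz)_i).$$

The set $\mathcal Z$ has at most $e^{2n}(\sum_me^{-m^2})^n\le e^{3n}$ elements. The sum $S$ will count pairs of equilibria by their difference $z$, and the next lemma is the main estimate.

**Lemma 2** *If $\omega$ is close enough to $\delta$, then $\mathbb ES\le Cn^{-1/2}e^{-nL}$.*

Proof: Let $|z|^2=\kappa n$ and $v:=\sigma^2\kappa$. The vector $Wz$ has covariance $vI+(\gamma/n)zz^T$. So $Kz$ is distributed as $rz$ plus independent $N(0,v)$ coordinates, where $r:=1-t$ and $t$ is an independent $N(0,\gamma/n)$ variable. Values $|t|>4\sigma$ contribute at most $e^{3n}2^n\cdot2e^{-8n}$ to $\mathbb ES$, and we discard them.

Let $G$ be standard normal, and let $B$ be independent of $G$, with values $-1,0,1$ and probabilities $\frac14,\frac12,\frac14$. Put $Y:=\omega B+\sqrt v\,G$ and $T(y):=(1-|y|)_+$. Given $t$, the expected term of $z$ in $S$ is $\prod_iF(rz_i)$, where

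$$F(y):=\mathbb Ef(y+\sqrt v\,G)=\frac1s\,\mathbb E\,T\Big(\frac{y-Y}s\Big).$$

It remains to show that

$$\sqrt n\sum_{\kappa}\int_{|t|\le4\sigma}e^{n(L-t^2/2\gamma)}\sum_{z\in\mathcal Z,\ |z|^2=\kappa n}\ \prod_iF(rz_i)\,dt\le Cn^{-1/2}, \tag{6}$$

where $\kappa$ runs over the multiples of $1/n$ in $[0,2]$. For $0<\lambda\le1$ define

$$M:=\sum_{m\in\mathbb Z}\lambda^{m^2}F(rm),\qquad \Phi(t,\kappa,\lambda):=L-\frac{t^2}{2\gamma}+\log M-\kappa\log\lambda .$$

The integrand in (6) is at most $e^{n\Phi}$ for every such $\lambda$. We distinguish two cases according to $w:=\sqrt v/\delta$.

*(i) Close pairs: $w\le1/2$.* We show that when $\omega=\delta$, every $(t,\kappa)$ in this region has some $\lambda$ with $\Phi<0$. The region is compact, and for fixed $\lambda$ the function $\Phi$ is continuous in $(t,\kappa,\omega)$. So for $\omega$ close to $\delta$, the contribution of the region to (6) is exponentially small.

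If $w=0$, let $\lambda\to0$. Then $sM\to1-\delta/2s$, and the limit of $\Phi$ is at most $\delta/2s+\log(1-\delta/2s)<0$.

If $w>0$, take $\lambda:=5w/3$. When $|Y|\le1/4$, only $m=0,\pm1$ contribute to $\sum_m\lambda^{m^2}T((rm-Y)/s)$, and this sum is at most

$$1+\frac{-|Y|+\lambda(t-\delta+Y)_++\lambda(t-\delta-Y)_+}{s}.$$

When $|Y|>1/4$, the sum is at most 3 and $|\sqrt v\,G|\ge|Y|/2$. The same bound then holds after adding an absolute constant times $vG^2$. Now take expectations, and use $\log(sM)\le sM-1$ and $\kappa=\tau w^2\delta/s\le w^2\delta/s$. With $\theta:=t/\delta$ and an absolute constant $C_0$, we get

$$\frac s\delta\Phi\le\frac{1-\theta^2}2-\mathbb E|B+wG|+2\lambda\,\mathbb E(\theta-1+B+wG)_+-w^2\log\lambda+C_0\delta w^2. \tag{7}$$

Conditioning on $B$ gives $\mathbb E|B+wG|\ge\frac12+w/\sqrt{2\pi}$. Since $B\le1$ and $1/w\ge2$,

$$2\,\mathbb E(\theta-1+B+wG)_+\le w\,\Gamma(\theta/w),\qquad\text{where }\Gamma(y):=2\,\mathbb E(y-2+2B+G)_+ .$$

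From the normal distribution, $\Gamma(1)=0.6251\ldots$ and $\Gamma'(1)=0.5800\ldots$. Also, $\Gamma''(y)$ is twice the density of $2B+G$ at $y-2$. That density has a nonnegative Fourier transform, so $\Gamma''\le\Gamma''(2)=(1+e^{-2})/\sqrt{2\pi}<0.46$. Taylor's formula at $y=1$ gives

$$\Gamma(y)\le0.63+0.58(y-1)+0.29(y-1)^2=0.29y^2+0.34 .$$

Substitute these bounds in (7). The coefficient of $\theta^2$ is $\frac53(0.29)-\frac12<0$, so

$$\frac s\delta\Phi\le w\Big[-\frac1{\sqrt{2\pi}}+w\Big(\frac{17}{30}+\log\frac3{5w}\Big)+C_0\delta\Big].$$

The middle term in the bracket has maximum $\frac35e^{-13/30}<0.39$ over $w>0$, while $1/\sqrt{2\pi}>0.398$. Hence $\Phi<0$ for small $\sigma_0$.

*(ii) Distant pairs: $w\ge1/2$.* Take $\lambda=1$. Let $p$ be the density of $Y$. Its Fourier transform is $\hat p(\xi)=\cos^2(\pi\omega\xi)\,e^{-2\pi^2v\xi^2}\ge0$. Put $y:=t-\delta=s-r$ and

$$\Sigma:=\sum_{j\in\mathbb Z}\hat p(j/r)=r\sum_{m\in\mathbb Z}p(rm).$$

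We have $|\sin(\pi js/r)|=|\sin(\pi jy/r)|\le|\pi jy/r|$, so Poisson summation gives

$$M=\frac1r\sum_j\Big(\frac{\sin(\pi js/r)}{\pi js/r}\Big)^2\hat p(j/r)\le\frac1r\Big(1+\frac{y^2}{s^2}(\Sigma-1)\Big).$$

Moreover,

$$L-\frac{t^2}{2\gamma}-\log r=-\log\Big(1-\frac ys\Big)-\frac ys-\frac{y^2}{2\delta s}\le\frac{y^2}{s^2}-\frac{y^2}{2\delta s}.$$

Therefore $\Phi\le(y^2/s^2)(\Sigma-s/2\delta)$. The value $p(0)=\int\hat p$ decreases with $v$, so

$$\delta\,p(0)\le\frac{1+e^{-2\omega^2/\delta^2}}{\sqrt{2\pi}}<0.46 .$$

The terms $rp(rm)$ with $m\ne0$ have a sum bounded by an absolute constant. Since $r,s=1+O(\sigma)$, we conclude for small $\sigma_0$ that

$$\Phi(t,\kappa,1)\le-(t-\delta)^2. \tag{8}$$

We also need decay in $\kappa$. Let $\zeta_1,\dots,\zeta_n$ be independent with $\mathbb P(\zeta_i=m)=F(rm)/M$, and let $\mu(t,\kappa):=\mathbb E\zeta_1^2$. The integrand in (6) equals $e^{n\Phi}$ times the probability below, and we claim that

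$$\mathbb P\Big(\sum\zeta_i^2=\kappa n,\ \sum\zeta_i=0\Big)\le\frac Cn\,e^{-cn(\kappa-\mu)^2}. \tag{9}$$

On our compact region, $\mathbb Ee^{\zeta_1^2}$ is bounded and the probabilities of $0,\pm1$ are bounded below. Tilt the law by $e^{\beta m^2}$, with $|\beta|\le1/2$. The probability in (9) is at most $e^{n(\beta(\mu-\kappa)+C\beta^2)}$ times the tilted probability of the same event.

The tilted law is a mixture in which the uniform law on $\{0,\pm1\}$ has a fixed positive weight. Except with exponentially small probability, at least $cn$ variables come from this component. Given the others, the two equations fix how many of these equal $1$ and how many equal $-1$, an event of probability $O(1/n)$. Choosing $\beta$ to be a small multiple of $\kappa-\mu$ proves (9).

At $t=\delta$ we have $r=s$, and $\zeta_1$ is the unbiased random rounding of $Y/s$. So $\mu=\mathbb E\varphi(Y/s)$, where $\varphi$ interpolates $m^2$ linearly between integers. The slope of $\varphi$ jumps by 2 at each integer, and the heat equation gives

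$$\frac{\partial\mu}{\partial\kappa}=\frac{\sigma^2\Sigma}{s^2}\le\frac{\sigma^2}{s^2}\Big(1+\frac1{\sqrt{2\pi v}}\Big).$$

If $\kappa=\mu(\delta,\kappa)$, then $v/\sigma^2\ge\mathbb E|Y|\ge\sqrt{2v/\pi}$. At such a point the derivative is at most $(\sigma^2+\frac12)/s^2<1$. Thus $\kappa-\mu(\delta,\kappa)$ has at most one zero in the region, and any zero is simple. It follows that $|\kappa-\mu(\delta,\kappa)|\ge c|\kappa-\kappa^*|$ for some $\kappa^*$.

Since $\mu$ is Lipschitz in $t$, (8) and (9) bound the integrand in (6) by

$$\frac Cn\exp\big(-cn[(t-\delta)^2+(\kappa-\kappa^*)^2]\big).$$

Integration over $t$ gives a factor $O(n^{-1/2})$, and summation over $\kappa$ a factor $O(n^{1/2})$. This proves (6). $\square$

Fix $\omega$ as in Lemma 2, and let $\nu:=\lceil e^{\gamma n/6}\rceil$. Consider the $q\in\mathbb Z^n$ whose total $\mathbf 1^Tq$ is the integer nearest to $\mathbf 1^Tx$. Let $\rho(x)$ be the $\nu$-th smallest of the numbers $\|K(x-q)\|_\infty$ over these $q$. We also put $\ell:=K^{-T}\mathbf 1$, so that $\ell^TK(x-q)=\mathbf 1^T(x-q)$.

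**Lemma 3** *For every $\epsilon'>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\epsilon'$ the share of $x$ with $\rho(x)\le\frac12-\eta$ is at least $c$.*

Proof: Let $W$ be regular. Set $\Psi(u):=\prod_i\psi(u_i)$ if $|\ell^Tu|<1/2$ and at least $0.98\,\delta n/s$ coordinates have $\psi(u_i)=1/2s$. Otherwise set $\Psi(u):=0$. Let $Z(x):=\sum_q\Psi(K(x-q))$. If this sum has at least $\nu$ nonzero terms, then $\rho(x)\le\frac12-\eta$.

For the first moment, let the $u_i$ be independent with density $\psi$. Then $\ell^Tu$ has variance at most $n/2$. It is symmetric and unimodal, as a sum of independent variables with these properties [3]. By Chebyshev's inequality it lies in $[-\sqrt n,\sqrt n]$ with probability at least $1/2$, and hence in $(-\frac12,\frac12)$ with probability at least $1/(4\sqrt n)$. Each $\psi(u_i)$ equals $1/2s$ with probability $\omega/s\ge0.99\,\delta/s$, so the other condition fails with exponentially small probability. By (3),

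$$\langle Z\rangle\ge\frac1{5\sqrt n\,\det K}. \tag{10}$$

For the second moment, (3) gives

$$\langle Z^2\rangle=\frac1{\det K}\sum_{z\in\mathbb Z^n}\int\Psi(u)\Psi(u+Kz)\,du .$$

A nonzero term has $|\mathbf 1^Tz|<1$ and $|Kz|\le\sqrt n$, so $z\in\mathcal Z$. Write $f_i:=f((Kz)_i)$. The term is at most $\prod_if_i$ times $\mathbb P(|\ell^Tu|<1/2)$, where the $u_i$ are now independent with densities $\psi(u_i)\psi(u_i+(Kz)_i)/f_i\le2/f_i$.

The terms with $\prod_if_i<e^{-4n}$ sum to at most $e^{-n}$. In every other term, at least $n/2$ indices have $f_i\ge e^{-10}$. Since $|\ell-\mathbf 1|\le\sqrt n/3$, at most $n/4$ indices have $\ell_i<1/3$. So at least $n/4$ of the independent variables $\ell_iu_i$ have densities bounded by an absolute constant. By the Kolmogorov–Rogozin inequality [12], their sum lies in any given unit interval with probability $O(n^{-1/2})$. Thus

$$\frac{\langle Z^2\rangle}{\langle Z\rangle^2}\le C\,(\sqrt n\,S+ne^{-n})\det K=O_P(1),$$

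by Lemmas 1 and 2.

By the Paley–Zygmund inequality, $Z\ge\langle Z\rangle/2$ on a share at least $\langle Z\rangle^2/(4\langle Z^2\rangle)$. Each term of $Z$ is at most $s^{-n}2^{-0.98\delta n/s}$. So at these $x$, (10) and Lemma 1 show that the number of nonzero terms is at least

$$n^{-1/2}\exp\Big(\frac{\delta n}s\Big(0.98\log2-\frac12\Big)-O_P(1)\Big).$$

This exceeds $\nu$ with probability tending to one, because $\delta/s\ge\gamma$ and $0.98\log2-\frac12>\frac16$. $\square$

To pass from a positive share to nearly all cost vectors, we show that $\rho$ is almost constant. This step is deterministic. It uses Weissler's hypercontractive inequality for the heat semigroup on the circle [20], in the following consequence of its product form: a trigonometric polynomial $P$ on $\mathbb R^n/\mathbb Z^n$ whose frequencies satisfy $|k|^2\le D$ has

$$\|P\|_4\le3^{D/2}\|P\|_2 . \tag{11}$$

**Lemma 4** *The variance of $\rho(x)$ over $x$ tends to zero as $n\to\infty$, uniformly over regular $W$.*

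Proof: Let $g:=K^{-1}\mathbf 1/(\mathbf 1^TK^{-1}\mathbf 1)$. Then

$$\mathbf 1^Tg=1,\qquad |g|\le2/\sqrt n,\qquad\|Kg\|_\infty\le3/(2n). \tag{12}$$

Let $V:=\{x:\mathbf 1^Tx=0\}$. Modulo $\mathbb Z^n$, a uniform $x$ can be written as $x'+\theta g$, with $x'$ uniform on the torus $V/(V\cap\mathbb Z^n)$ and $\theta$ uniform on $(-\frac12,\frac12)$. On the slab $|\mathbf 1^Tx|<1/2$, the function $\rho$ is 1-Lipschitz for the norm $\|K\cdot\|_\infty$. So $|\rho(x)-\rho(x')|\le1/n$, and it suffices to work on this torus.

Let $\xi_i\in V$ be the $i$-th column of $K^{-1}-g\ell^T$, and let $\rho_i$ be the derivative of $\rho$ along $\xi_i$. For any $u$,

$$\Big\|K\sum_iu_i\xi_i\Big\|_\infty=\|u-(\ell^Tu)Kg\|_\infty\le3\|u\|_\infty .$$

Hence $\sum_i|\rho_i|\le3$ almost everywhere.

The characters of the torus are indexed by $k\in\mathbb Z^n$ modulo $\mathbf 1$, and we choose representatives with $|k^Tg|\le1/2$. Put $\tilde k:=k-(k^Tg)\mathbf 1$ and $y(k):=K^{-T}\tilde k$. Then $|\hat\rho_i(k)|=2\pi|y_i(k)||\hat\rho(k)|$. Fix $R\ge1$, and let $\mathcal K$ be the set of $k\ne0$ with $|y(k)|\le R$. By Parseval's identity, the nonzero frequencies outside $\mathcal K$ contribute at most $9/(4\pi^2R^2)$ to the variance.

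Let $k\in\mathcal K$. Since $|\tilde k_j|\ge|k_j|/2$ for each $j$, we have $|k|\le3R$ and $|y(k)|\ge2/5$. By (12), $|k^Tg|\le6R/\sqrt n$. Fix $\beta>0$ and let $J:=\{i:\|\rho_i\|_1>\beta\}$, a set of at most $3/\beta$ indices. We claim that for large $n$, every $k\in\mathcal K$ satisfies

$$|y_{J^c}(k)|\ge\sigma^2/4. \tag{13}$$

To see this, restrict the identity $W\tilde k=(W+WW^T)y(k)$ to the rows in $J$. By regularity, the left side is $o(1)$, the $J\times J$ block of $W+WW^T$ is $\sigma^2I+o(1)$, and $\|W+WW^T\|\le1$. So $\sigma^2|y_J|\le|y_{J^c}|+o(1)$. Together with $|y|\ge2/5$, this gives (13).

If $n>36R^2$, a signed sum of four members of $\mathcal K$ has a zero coordinate, so it is a multiple of $\mathbf 1$ only if it vanishes. Polynomials with frequencies in $\mathcal K$ therefore have the same $L^2$ and $L^4$ norms on our torus as on $\mathbb R^n/\mathbb Z^n$. Apply Hölder's inequality and (11) to $\rho_i$ and its projection onto these frequencies. With $C_R$ depending only on $R$, this gives

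$$\sum_{k\in\mathcal K}|\hat\rho_i(k)|^2\le C_R\|\rho_i\|_{4/3}^2\le\sqrt3\,C_R\|\rho_i\|_1^{3/2}.$$

Summing over $i\notin J$ and using (13), we obtain

$$\frac{\pi^2\sigma^4}4\sum_{k\in\mathcal K}|\hat\rho(k)|^2\le3\sqrt3\,C_R\sqrt\beta .$$

Now let $n\to\infty$, then $\beta\to0$, and then $R\to\infty$. $\square$

Proof of Theorem 1(b): Suppose $W$ is regular and the conclusion of Lemma 3 holds. By Lemma 4 and Chebyshev's inequality, $\langle\rho\rangle\le\frac12-\eta+o(1)$, and hence $\rho\le\frac12-\frac\eta2$ on a share $1-o(1)$. At each such $x$ there are $\nu$ integer vectors $q$ with $|\mathbf 1^T(x-q)|\le1/2$ and, for large $n$,

$$|(H(x-q))_i|\le\frac12-\frac\eta2+\frac b2\le\frac{h_{ii}}2-\frac\eta4\quad\text{for all } i \text{ and all } b\ge0. \tag{14}$$

These vectors satisfy (2). Since $\epsilon'$ in Lemma 3 is arbitrary, the theorem follows. $\square$

## 3 Examples, Multiplicity, and Comparative Statics

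We begin with two applications of (4).

**Examples.** For a homogeneous good with price $a-b\sum_jq_j$, we have $H=\operatorname{diag}(b+2d_i)+b\mathbf 1\mathbf 1^T$. Therefore

$$\langle N\rangle=\prod_i\frac{2(b+d_i)}{b+2d_i}\Big/\Big(1+\sum_i\frac b{b+2d_i}\Big).$$

With linear costs this is $2^n/(n+1)$. The exponential multiplicity that Todd exhibits for particular costs thus also holds on average.

Next take three producers with $h_{ii}=1$, $h_{12}=h_{23}=h_{31}=1/2$, and no other cross effects. Then $\langle N\rangle=8/9$. At least one ninth of the cost vectors have no integer equilibrium, although no two goods are complements and the real best response map is a contraction.

One may ask which markets keep both existence and uniqueness in integers. For binary choices the usual requirement is a recursive ordering of the agents (see Tamer [15]). For unbounded outputs the answer follows from Hajós's proof of Minkowski's conjecture [8]. This states that if unit cubes centered at the points of a lattice tile $\mathbb R^n$, then, after a permutation of coordinates, the lattice has a triangular basis matrix with unit diagonal.

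**Theorem 2** *Let $H$ be positive definite with $|h_{ij}|<h_{ii}$ for all $j\ne i$. Then $N(x)=1$ for almost all $x$ iff the producers can be ordered so that $H$ is triangular.*

Proof: Divide each row by its diagonal entry, which does not change (2). If $H$ is triangular, (2) is solved by rounding one coordinate at a time, and the solution is unique for almost all $x$.

Conversely, if $N=1$ almost everywhere, the unit cubes centered at $H\mathbb Z^n$ tile $\mathbb R^n$. By Hajós's theorem, some coordinate $i$ is an integer at every lattice point. So row $i$ of $H$ is integral, and its off-diagonal entries vanish. The slab $|u_i|<1/2$ is then tiled by the cubes with $q_i=0$. Hence deleting row and column $i$ leaves a matrix that gives a tiling of $\mathbb R^{n-1}$, and induction applies. $\square$

Finally we consider total production. For a homogeneous good it takes at most two values, and it is within $n/2$ of the real total [16]. In the random market with $\tau>0$ and $b=O(1/n)$, it typically takes order $n$ values, and so gaps of order $n$ are typical too.

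**Theorem 3** *Fix $0<\sigma\le\sigma_0$, $0<\tau\le1$, and $\epsilon>0$. There is $c>0$, depending only on $\sigma$ and $\tau$, such that the following holds for (1) with probability tending to one. For every $b\ge0$ and every integer $\Delta$ with $|\Delta|(b+1/n)\le c$, a share at least $1-\epsilon$ of $x$ has at least $e^{\tau\sigma^2n/6}$ integer equilibria whose total production is $\Delta$ plus the integer nearest to the real total.*

Proof: The point $x+\Delta g$ is uniform modulo $\mathbb Z^n$, and its total is $\mathbf 1^Tx+\Delta$. Apply (14) at this point. By (12), $\|\Delta Hg\|_\infty\le|\Delta|(b+3/(2n))$, which is at most $\eta/4$ if $c=\eta/6$. So the same vectors $q$ satisfy (2) at $x$. $\square$

We close with three comments on the scope of Theorem 1.

First, the exponent in part (b) has the right order when $b\le\tau\sigma^2/4$. In that range, (5) and Markov's inequality show that with high probability $N\le e^{\tau\sigma^2n}$ outside an exponentially small share.

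Second, the proof needs Gaussian noise and small $\sigma$, and we have not computed $\sigma_0$. It leaves open the critical value $\tau=0$, and also negative $\tau$ with $b>|\tau|\sigma^2/4$.

Third, the proof is not constructive. For $\tau<1$ there is no potential to guide a search, and we do not know whether one of these exponentially many equilibria can be found in polynomial time.
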